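# POWER MIRROR WITHOUT THE HORIZON: EXACT RATIO BOUNDS FOR WHOLE TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Power-Mirror update for offline reinforcement learning (RL) changes each action probability by a factor between $(1-\eta)^{p-1}$ and $(1+\eta)^{p-1}$, where $p$ is the power and $\eta<1$ is the value range divided by the shift. This envelope is sharp for one decision, but its product along a trajectory is exponential in the horizon. We replace the product by an exact, horizon-free bound and remove the restriction $\eta<1$. For every $p>1$, $\eta>0$ and $q>1$, we determine the supremum over finite discounted Markov decision processes (MDPs) of the $q$th moment of the trajectory likelihood ratio of the fixed-anchor policy. The state–action occupancy ratio has the same supremum. It is finite exactly when $q$ is below an explicit critical order. For $p=2$ and $\eta\le1$, that order is $(2+\sqrt{4-2\eta})/\eta$, and the $\chi^2$ divergence of the whole trajectory law from behavior is below $0.83$. These results yield a deployment shield whose sample size involves neither the horizon nor an assumed concentrability coefficient.

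## 1 INTRODUCTION

An offline learner sees only trajectories of a *behavior policy* $\pi_\beta$. What these trajectories reveal about another policy depends on the likelihood ratio between the two. Bounding the ratio of each action is a natural safeguard, but small changes at many consecutive decisions can lead to states that the data almost never contain.

Power Mirror (Anonymous, 2026) derives such a safeguard from a shifted power-mean backup. Its main theorem concerns a power $p>1$, a value range $D$ and a shift $b>D$. With $\eta=D/b$, it gives the sharp envelope
$$L=(1-\eta)^{p-1}\le \frac{\pi(a|s)}{\pi_\beta(a|s)}\le(1+\eta)^{p-1}=U .$$
Over $H$ decisions this becomes $[L^H,U^H]$. As a result, that paper's deployment test has a confidence width exponential in the horizon, and state coverage remains a separate requirement.

**The question.** How large can the ratio of an entire Power-Mirror trajectory be? A general policy inside the envelope can compound its ratios at every step. The Power-Mirror policy is more constrained, because it favors an action only when that action has a high value, and values lie in a bounded interval. We show that the $q$th moment of its trajectory ratio is bounded uniformly over MDPs and discount factors if and only if $q$ is below
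$$q^\star(p,\eta)=\min_{0<u<\eta}\ \frac{p(\eta-u)+1-(1-u)_+^{p}}{p(\eta-u)\,\bigl[1-(1-u)_+^{p-1}\bigr]} . \tag{1}$$
For each $q\in(1,q^\star)$ we also find the best constant, as a function of the initial value.

**A one-state inequality that does not compound.** The main step is to construct a concave function $F$ such that weighting the one-step ratio by $F$ of the action value makes the ratio moments telescope. We then show that no smaller function works.

**From action ratios to state coverage.** The closest earlier result is that of Liu (2026), who proves a power-law coverage bound for KL-regularized policies. His exponent is correct up to a constant factor at high temperature. The proof uses the fact that a KL log-ratio is proportional to an advantage, which fails for Power Mirror. Our argument does not need this identity, and it gives the exact exponent and the exact moment constants.

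We contribute: (i) a value-weighted ratio inequality for every positive shift; (ii) the exact worst-case moments of the trajectory and occupancy ratios, with closed forms at $p=2$; and (iii) a horizon-free deployment shield, with a lower bound showing that $q^\star$ limits every method of evaluation. Related work and all proofs follow the references.

## 2 The Power-Mirror update and its value-weighted ratio guarantee

Fix a state. Write $w$ for the behavior distribution, restricted to its support, and $Q(a)$ for the action values. For $p>1$ and any $b>0$, define
$$z=b+Q-\mathbb E_wQ,\qquad m=(\mathbb E_wz_+^p)^{1/p},\qquad C(Q)=\mathbb E_wQ+m-b, \tag{2}$$
$$R=\mathbb E_w(z_+/m)^{p-1},\qquad \rho=(z_+/m)^{p-1}+1-R. \tag{3}$$
When $b$ exceeds the span of $Q$, we have $z>0$, and these are the backup and policy ratio of Anonymous (2026).

The positive part extends the construction to all shifts. Indeed, $m\ge\mathbb E_wz=b$, and $0<R\le1$ by the power-mean inequality. Since $x\mapsto x_+^p$ is continuously differentiable, direct differentiation gives $\nabla C=w\rho$, which is a probability vector. Thus $C$ is monotone and nonexpansive in the supremum norm, and $\mathbb E_wQ\le C(Q)\le\max Q$.

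Suppose values lie in an interval of length $D>0$, and put $\eta=D/b$. Translating the values, or rescaling them together with $b$, leaves $\rho$ unchanged. We therefore use *normalized units*, in which $b=1$ and values lie in $[0,\eta]$.

For a moment order $q$ and $u\in\mathbb R$, let
$$\ell(u)=(1-u)_+^{p-1},\qquad I(u)=\int_0^u\ell=\frac{1-(1-u)_+^p}{p},\qquad B(u)=1-q+q\,\ell(u).$$
The number $\ell(u)$ is the limiting ratio of a very rare action whose value is $u$ below the others. In particular, $\ell(\eta)=L$ when $\eta<1$. The function minimized in (1) is
$$\frac{1+I(u)/(\eta-u)}{1-\ell(u)}.$$
It is continuous, exceeds one, and diverges at both endpoints. Hence $1<q^\star<\infty$, and
$$q<q^\star\quad\Longleftrightarrow\quad I(u)+(\eta-u)B(u)>0\ \text{ for all }u\in(0,\eta). \tag{4}$$

**Theorem 1 (Value-weighted ratio inequality).** *Let $p>1$, $\eta>0$ and $1<q<q^\star(p,\eta)$. There is a unique $F\in C[0,\eta]\cap C^1(0,\eta]$ satisfying*
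$$F(0)=F(\eta)=1,\qquad F'(v)=\inf_{0<t\le v}\frac{B(t)F(t)-\ell(t)^q}{I(t)} . \tag{5}$$
*This function is concave and at least one. For every finite action set, every $w$, and every $Q$ with values in $[0,\eta]$,*
$$\mathbb E_w\bigl[\rho^q\,F(Q)\bigr]\le F\bigl(C(Q)\bigr). \tag{6}$$

We call $F$ the *profile* and write $M=M(p,\eta,q)=\max F$. The envelope $\rho\le U$ gives $\mathbb E_w\rho^q\le U^{q-1}$, a factor that must be paid at every decision. Inequality (6) has no such factor and can be iterated indefinitely.

## 3 Fixed-anchor value iteration and exact trajectory moments

Consider a finite MDP with discount $\gamma\in[0,1)$, initial distribution $\nu$, and rewards $r(s,a)\in[r_{\min},r_{\max}]$. Let $w=\pi_\beta$ and $D=(r_{\max}-r_{\min})/(1-\gamma)$. Fixed-anchor value iteration applies (2) at each state with reference $w(\cdot|s)$. This operator is a $\gamma$-contraction. Its fixed point and policy are
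$$V_C(s)=C(Q_C(s,\cdot)),\qquad Q_C=r+\gamma PV_C,\qquad \pi_C(\cdot|s)=\nabla C(Q_C(s,\cdot)).$$
In normalized units, $V_C$ and $Q_C$ take values in $[0,\eta]$.

Represent discounting by an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The law of $(S_T,A_T)$ under a policy $\pi$ is its discounted occupancy $d^\pi$. Define the trajectory ratio and the $q$th-order concentrability by
$$W_t=\prod_{h=0}^t\frac{\pi_C(A_h|S_h)}{w(A_h|S_h)},\qquad \mathcal C_q=\mathbb E_{d^w}\Bigl[\bigl(d^{\pi_C}/d^w\bigr)^q\Bigr].$$
The one-step envelope bounds $\mathbb E_wW_T^q$ by a series that diverges as soon as $\gamma U^{q-1}\ge1$. Our main result has no dependence on $\gamma$.

**Theorem 2 (Exact horizon-free ratio bound).** *Fix $p>1$, $\eta>0$ and $q>1$.*

*(a) If $q<q^\star(p,\eta)$, then for every finite MDP with $D/b=\eta$ and every behavior policy,*
$$\mathcal C_q\le\mathbb E_wW_T^q\le\mathbb E_{S_0\sim\nu}F(V_C(S_0))\le M(p,\eta,q). \tag{7}$$

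*(b) For every $v\in(0,\eta)$ there is a sequence of such MDPs, with at most two actions per state and a deterministic initial state whose value tends to $v$, along which*
$$\mathcal C_q\longrightarrow\begin{cases}F(v),&q<q^\star,\\ \infty,&q\ge q^\star.\end{cases}$$

Thus $M$ is the supremum of both moments when $q<q^\star$. Part (a) also holds for state-dependent shifts $b_s\ge b$. At $\eta=1/2$, numerical evaluation of (1) gives $q^\star\approx7.46,\ 2.91,\ 2.03$ for $p=2,4,6$.

**Where the critical order comes from.** The following picture explains (1); the proof does not depend on it. Consider a long sequence of states with value near $u$. At each decision, behavior takes an action of value zero with small probability $\epsilon$. Avoiding that action raises the value by about $\epsilon I(u)$ and the log-ratio by about $\epsilon(1-\ell(u))$. A random transition then returns the value to $u$, except that it exits to value $\eta$ with probability about $\epsilon I(u)/(\eta-u)$. The expression in (1) is the total exit rate divided by the growth rate of the log-ratio. Theorem 2 says that no other mechanism yields a lower critical order.

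**Corollary 1 (Occupancy envelope).** *For $1<q<q^\star$ and every set $E$ of state–action pairs,*
$$d^{\pi_C}(E)\le M^{1/q}\,d^w(E)^{1-1/q}.$$
*If $\zeta>1-1/q^\star$, no bound $d^{\pi_C}(E)\le c_0\,d^w(E)^\zeta$ holds with $c_0$ depending only on $p,\eta,\zeta$.*

In the original range $\eta<1$, the lower side of the envelope also has a horizon-free version. We do not claim that its constants are optimal.

**Proposition 1 (Lower envelope).** *Let $\eta<1$, and let $\tau>0$ satisfy $\tau(\tau+1)\le\bigl(\frac{1-\eta}{(p-1)\eta}\bigr)^2$. Then $\mathbb E_wW_T^{-\tau}\le2$, and $d^{\pi_C}(E)\ge2^{-1/\tau}d^w(E)^{1+1/\tau}$ for every $E$.*

**Inexact critics.** Let $\widehat Q$ be any critic. Put $\widehat V(s)=C(\widehat Q(s,\cdot))$, and let $\mathcal E=\widehat Q-r-\gamma P\widehat V$ be its Bellman residual. Then $\widehat V$ is the exact fixed point for the reward $r+\mathcal E$. The state–action trajectory of a given policy does not depend on the reward. Consequently, the policy $\nabla C(\widehat Q)$ has $q$th trajectory moment at most $M(p,\widehat\eta,q)$ whenever $1<q<q^\star(p,\widehat\eta)$, where
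$$\widehat\eta=\eta+\frac{\operatorname{span}(\mathcal E)}{(1-\gamma)b}.$$
This argument uses the extension to all shifts, since $\widehat\eta$ may exceed one.

## 4 The quadratic case

**Corollary 2 (Closed forms at $p=2$).** *For $0<\eta\le1$,*
$$q^\star(2,\eta)=\frac{2+\sqrt{4-2\eta}}{\eta}\ \ge\ 2+\sqrt2 .$$
*From an initial state of normalized value $v$,*
$$\chi^2(d^{\pi_C}\|d^w)\le\operatorname{Var}_w(W_T)\le\frac{2v}{3}\left[\Bigl(\frac{2-v}{2-\eta}\Bigr)^3-1\right]<0.83 . \tag{8}$$
*The expression in $v$ and $\eta$ is sharp for both quantities on its left.*

This covers every shift admitted by the original theorem, including shifts for which its one-step interval is arbitrarily close to $[0,2]$.

## 5 Horizon-free deployment shield

Assume that $w$ is known. We observe $n$ independent behavior trajectories, each stopped at its own geometric time $T$. Let $\Pi$ be a finite class of policies supported by $w$, fixed independently of these trajectories. Write $J$ for the ordinary discounted return and $W_T^\pi$ for the trajectory ratio of $\pi$. Set
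$$Y=\frac{r(S_T,A_T)-r_{\min}}{r_{\max}-r_{\min}},\qquad Z(\pi)=(W_T^\pi-1)Y,\qquad \Delta(\pi)=\mathbb E_wZ(\pi)=\frac{J(\pi)-J(w)}{D}.$$

Choose $q\in(1,2]$ with $q<q^\star$, and $\delta\in(0,1)$. Let $\iota=\log(2|\Pi|/\delta)$ and $\lambda=(\iota/(2Mn))^{1/q}$, and assume $n\ge2\iota$. Using logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024), define
$$\mathrm{LCB}(\pi)=\frac1{n\lambda}\Bigl[\sum_{j=1}^n\log\bigl(1+\lambda Z_j(\pi)\bigr)-\iota\Bigr].$$
Let $\pi_{\rm dep}$ maximize this quantity over $\Pi$ if the maximum is nonnegative. Otherwise let $\pi_{\rm dep}=w$.

**Theorem 3 (Safe deployment and its statistical limit).**

*(a) With probability at least $1-\delta$, $J(\pi_{\rm dep})\ge J(w)$. If $\pi_C\in\Pi$, then on the same event*
$$J(\pi_{\rm dep})\ge J(\pi_C)-4D\,(2M)^{1/q}\,(\iota/n)^{1-1/q}. \tag{9}$$

*(b) Fix $p,\eta$, an exponent $\zeta>1-1/q^\star$, and $c_0>0$. There are an MDP and a sample size $n$ with the following property. Hold its policy $\pi=\pi_C$ fixed. Suppose an interval computed from the data covers $\Delta(\pi)$ with probability at least $7/8$ for every reward function with values in $[r_{\min},r_{\max}]$. Then, on this MDP, its length is at least $c_0n^{-\zeta}$ with probability at least $1/2$.*

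When $q^\star>2$, accuracy $\varepsilon D$ in (9) requires $O(M\iota/\varepsilon^2)$ trajectories. For $p=2$ and $\eta\le1$, we have $M<1.83$. By comparison, the confidence width in Theorem 4 of Anonymous (2026) grows like $(\gamma U)^H$ when $\gamma U>1$, and its truncation horizon $H$ must be at least of order $1/(1-\gamma)$.

One may take $\Pi$ to be the Power-Mirror policies of a finite critic class containing $Q_C$. Part (a) then needs neither Bellman completeness nor a coverage assumption.

Applying the same confidence bound to $1-Y$ gives a two-sided interval for $\Delta(\pi_C)$ of length $O(n^{-(1-1/q)})$. When $q^\star\le2$, part (b) therefore identifies $1-1/q^\star$ as the supremum of the attainable rate exponents.

## 6 Limitations and Conclusion

The exact bounds concern moments of order $q>1$, a common power $p$, and a fixed anchor. They do not cover moving-anchor policy iteration, and the optimal negative moments remain undetermined. The shield requires known behavior probabilities and a search over $\Pi$. It competes with $\pi_C$, which can be worse than the unrestricted optimum. We report no experiments.

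Within this scope, $p$ and $\eta$ determine the worst-case distribution shift of fixed-anchor Power Mirror over an entire trajectory. The occupancy ratio has no uniform pointwise bound. It is uniformly bounded in $L^q$ exactly for $q<q^\star(p,\eta)$, and (5) gives the best constant.

# Appendix

## A Background and related work

**Power Mirror.** The backup for $b>D$, its gradient policy, the one-step envelope and fixed-anchor value iteration are due to Anonymous (2026). Theorems 1 and 2 extend the ratio control in Theorem 1 of that paper to whole trajectories, where they replace the product bound of its Corollary 2 by exact moment bounds. The positive part in (2) follows the pattern of one-sided moment risk measures (Fischer, 2003), which correspond to $b=0$.

**Coverage from regularization.** With deterministic transitions and a fixed horizon, KL-regularized log-ratios telescope and give a pointwise trajectory bound (Xie et al., 2024). For stochastic transitions, Liu (2026) proves
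$$\mathbb P_{\rm ref}(E)\ge e^{-2.75\kappa}\,\mathbb P^*(E)^{1+6\kappa},$$
where $\mathbb P^*$ is the stopped-path law of the KL-regularized optimum, rewards lie in $[0,1]$, and $\kappa$ is the effective horizon divided by the temperature. For $\kappa\le1$ he shows that an exponent $1+\Omega(\kappa)$ is necessary, and he derives consequences for learning from reference data.

His example is a chain with a quitting action of value zero and a random exit to the maximal value. The picture in Section 3 has the same two exits. He also uses geometric stopping and interprets a critic as the solution for a perturbed reward. For contextual bandits, Zhao et al. (2025) obtain coverage-free rates under strongly convex $f$-divergence regularization.

**Sharp martingale inequalities.** Inequality (7) is a reverse Hölder inequality for a likelihood-ratio martingale; Kazamaki (1994) develops the classical continuous-time theory. Proving an inequality through a special function, and proving sharpness through the corresponding extremal function, is the method of Burkholder (1984). Our contribution is to identify and verify this function for the Power-Mirror backup.

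**High-confidence improvement.** The accept-or-fallback rule follows Thomas et al. (2015). The concentration argument for Theorem 3(a) adapts Catoni (2012) and Sakhi et al. (2024). Its new input is the moment bound (7).

## B Proofs

We use normalized units. We first construct the profile and prove a pointwise inequality for it. Averaging gives (6), and iteration gives (7). The sharpness argument also establishes uniqueness of the profile.

### B.1 A differential identity

For $u<1$, define
$$\psi(u)=\frac{q(p-1)}{1-u},\qquad \chi(u)=(q-1)\frac{1-\ell(u)}{I(u)},$$
with $\chi(0)=(q-1)(p-1)$. The quotient $(1-\ell(u))/I(u)$ is the $\ell$-weighted average of $(p-1)/(1-x)$ over $x$ between $0$ and $u$. Hence, for $q>1$, both $\psi$ and $\chi$ are positive and increasing.

Let $F$ have a locally absolutely continuous derivative. For $m\ge1$ and $u=(t-y)/m<1$, put
$$K_m(t,y)=\frac{B(u)F(t)-mI(u)F'(t)}{\ell(u)^q},$$
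$$\Gamma_m(t,u)=F''(t)+\frac{\psi(u)+\chi(u)}mF'(t)+\frac{\psi(u)\chi(u)}{m^2}F(t).$$
We have $B'=-\psi\ell$, $(\ell^{-q})'=\psi\ell^{-q}$, $I'=\ell$ and $B-\ell=-\chi I$. Differentiation therefore gives, almost everywhere,
$$\partial_tK_m(t,y)=-\frac{mI(u)}{\ell(u)^q}\,\Gamma_m(t,u). \tag{10}$$
Also $K_m(y,y)=F(y)$, and $I(u)$ has the sign of $u$.

### B.2 Construction of the profile

Assume $1<q<q^\star$. Let $u_*\in(0,1)$ be the zero of $B$. On $[0,u_*]$, the function $e=B/\ell^q$ decreases strictly from $1$ to $0$. Put $\bar\xi=\min\{\eta,u_*\}$. For $0<\xi\le\bar\xi$, solve
$$f_\xi(\xi)=1,\qquad f_\xi'(v)=\min_{\xi\le t\le v}\frac{B(t)f_\xi(t)-e(\xi)\ell(t)^q}{I(t)},\qquad \xi\le v\le\eta. \tag{11}$$
The right side is Lipschitz in the supremum norm of $f_\xi$ on $[\xi,v]$, locally uniformly in $\xi>0$. Picard iteration gives a unique $C^1$ solution, and Gronwall's inequality shows that $f_\xi(\eta)$ is continuous in $\xi$. The solution is concave and nonincreasing, with $f_\xi'(\xi)=0$.

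*For small $\xi$, $f_\xi(\eta)<e(\xi)$.* Otherwise $e(\xi)\le f_\xi\le1$ along a sequence $\xi\downarrow0$, so $f_\xi\to1$ uniformly on $[\eta/2,\eta]$. By (11) and strict convexity of $x^q$,
$$\limsup f_\xi'(\eta/2)\le\frac{B(\eta/2)-\ell(\eta/2)^q}{I(\eta/2)}<0 .$$
Concavity then contradicts $f_\xi(\eta)\to1$.

*At $\xi=\bar\xi$, $f_\xi(\eta)>e(\xi)$.* This is immediate if $\bar\xi=\eta$. Otherwise $e(\bar\xi)=0$. Suppose that $f=f_{\bar\xi}$ first vanishes at some $u\le\eta$. Then $f'(u)<0$, so the minimum defining $f'(u)$ is attained at some $t<u$ with $B(t)<0$. The derivative is constant on $[t,u]$, and (4) gives the contradiction
$$0=f(u)=f(t)\Bigl[1+(u-t)\frac{B(t)}{I(t)}\Bigr]\ge f(t)\Bigl[1+(\eta-t)\frac{B(t)}{I(t)}\Bigr]>0 .$$

We can therefore choose $\xi\in(0,\bar\xi)$ with $f_\xi(\eta)=e(\xi)>0$. Set $F=f_\xi/e(\xi)$ on $[\xi,\eta]$. On $(0,\xi]$, write $N=1/e$ and set
$$F(v)=N(v)+\int_v^\xi N'(t)\exp\Bigl(-\int_v^t\frac{B(x)}{I(x)}\,dx\Bigr)dt .$$
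Then
$$IF'=B(F-N)=BF-\ell^q\ge0,$$
and the two pieces join in a $C^1$ manner. Since $B/I$ is not integrable at zero, dominated convergence gives $F(0+)=1$.

On $(0,\xi)$ we have $K_1(t,0)=1$, so (10) gives $\Gamma_1(t,t)=0$ and hence $F''<0$. The quotient in (5) thus equals $F'$ on $(0,\xi]$ and decreases to zero there. Together with (11), this proves (5).

Every solution of (5) has a nonincreasing derivative. It is therefore concave, and its boundary values imply $F\ge1$.

### B.3 A pointwise inequality

**Lemma 1.** *Let $F$ be any solution of (5). Let $v\in(0,\eta]$, $y\in[0,\eta]$, $m\ge1$ and $u=(v-y)/m$. If $m=1$ or $F'(v)\ge0$, then*
$$\ell(u)^qF(y)\le B(u)F(v)-mI(u)F'(v). \tag{12}$$

*Proof.* Let $\theta=(BF-\ell^q)/I$. This function is locally absolutely continuous on $(0,\eta]$, and so is its running infimum $F'$. Consider the open set
$$O=\{t\in(0,\eta):F'(t)<\theta(t)\}.$$
On each component of $O$, the function $F$ is affine. For $0<t<\min\{1,\eta\}$ we have $K_1(t,0)\ge1$, with equality exactly when $t\notin O$.

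For $t\ge1$ we have $\theta(t)=-p(q-1)F(t)$. Thus $F'<0$ and $\theta$ is strictly increasing there. In particular, $(1,\eta)\subset O$ if $\eta>1$.

*Step 1: monotonicity in the coefficients.* At a fixed $t$, consider
$$(x_1+x_2)F'+x_1x_2F=x_1x_2\bigl[F+(1/x_1+1/x_2)F'\bigr],\qquad x_1,x_2>0.$$
Its positive part is nondecreasing in both variables. This follows from the left form when $F'\ge0$ and from the right form when $F'<0$. Since $F''\le0$ and $\psi,\chi$ are increasing,
$$\Gamma_1(t,x)\le0\quad\Longrightarrow\quad\Gamma_m(t,x')\le0\quad\text{for all }x'\le x,\ m\ge1. \tag{13}$$

*Step 2: points outside $O$.* For almost every $t\notin O$, we have $t<1$, and $K_1(\cdot,0)$ is differentiable and minimal at $t$. By (10),
$$\Gamma_1(t,t)=0\qquad\text{for almost every }t\notin O. \tag{14}$$

*Step 3: components of $O$.* Let $(t_0,t_1)$ be a component on which $F'=\sigma$. Then $t_0\le1$. Put $k=1/\psi+1/\chi$, a decreasing function with limiting value $k(1)=1/(p(q-1))$. On the component,
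$$\Gamma_1(t,x)=\psi(x)\chi(x)\,[F(t)+\sigma k(x)]. \tag{15}$$

We claim that $F(t_0)+\sigma k(t_0)\le0$. If $t_0=1$, equality follows from $\sigma=\theta(1)$. If $t_0<1$, then $K_1(t,0)\to1$ as $t\downarrow t_0$; this also holds when $t_0=0$, because $F(0)=1$ and $F'$ is constant. Since $K_1(t,0)\ge1$, identity (10) forces $\Gamma_1(t,t)\le0$ along a sequence $t\downarrow t_0$. The claim follows from (15).

In particular $\sigma<0$. This implies $t_0>0$, because $F\ge F(0)$. Since $F$ decreases on the component and $k$ is decreasing,
$$\Gamma_1(t,x)\le0\qquad\text{for }t\in(t_0,t_1),\quad x\le t_0,\quad x<1. \tag{16}$$

*Step 4: integration.* By continuity we may assume $y>0$. When $u<1$, inequality (12) is equivalent to $K_m(v,y)\ge K_m(y,y)$.

Suppose $y\ge v$. By (13), (14) and (16), $\Gamma_m(t,x)\le0$ for almost every $t$ and all $x\le0$. Thus (10) gives $\partial_tK_m(t,y)\le0$ almost everywhere on $(v,y)$, proving (12).

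Suppose $y<v$ and $F'(v)\ge0$. Then $v<1$, and $(y,v)$ is disjoint from $O$ by Step 3. Equations (10), (13) and (14) give $\partial_tK_m(t,y)\ge0$ almost everywhere on $(y,v)$, again proving (12).

It remains to treat $y<v$ and $m=1$. If $v-y\ge1$, then (12) is just $F'(v)\le\theta(v)$. Otherwise we must show
$$\int_y^v\partial_tK_1(t,y)\,dt\ge0 .$$
Outside $O$, the integrand is almost everywhere nonnegative by (13) and (14). A component $(t_0,t_1)$ that meets $(y,v)$ does so in $(\max\{t_0,y\},t_2)$, where $t_2=\min\{t_1,v\}$. On the part with $t\le t_0+y$, the integrand is nonnegative by (16).

On the remaining part, if there is one, $t-y$ lies in the same component, so $F(t)\le F(t-y)$. Equations (10) and (15) give
$$\partial_tK_1(t,y)\ge(\partial_tK_1)(t-y,0).$$
The integral over this part is therefore at least
$$K_1(t_2-y,0)-K_1(t_0,0)=K_1(t_2-y,0)-1\ge0 .$$
Summing over the components completes the proof. $\square$

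### B.4 Proof of the value-weighted ratio inequality

Let $v=C(Q)$. If $v=0$, then $Q\equiv0$ and (6) is an equality. Otherwise put $X=(v-Q)/m$ and $c=1-R\ge0$. Equations (2) and (3) give $z/m=1-X$ and
$$\rho=\ell(X)+c,\qquad \mathbb E_w\ell(X)=R,\qquad \mathbb E_wI(X)=0,\qquad \mathbb E_w[-X\ell(X)]=c. \tag{17}$$
The last two identities use $\mathbb E_w(1-X)_+^p=1$. We also have $m\ge1$ and $0\le v-\mathbb E_wQ\le m-1$. All these facts remain true for any shift $b_s\ge1$, which justifies the remark on state-dependent shifts.

Convexity of $x^q$, applied to $\rho=R\cdot(\ell(X)/R)+c\cdot1$ and to the tangent at one, gives
$$\rho^q\le R^{1-q}\ell(X)^q+c,\qquad \mathbb E_wB(X)=1+q(R-1)\le R^q. \tag{18}$$
Concavity of $F$ gives
$$\mathbb E_wF(Q)\le F(v)-(v-\mathbb E_wQ)F'(v). \tag{19}$$

*Case $F'(v)\ge0$.* Apply Lemma 1 with $y=Q$ and average. This gives $\mathbb E_w[\ell(X)^qF(Q)]\le R^qF(v)$. By (18) and (19),
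$$\mathbb E_w[\rho^qF(Q)]\le RF(v)+cF(v)=F(v).$$

*Case $F'(v)<0$.* The point $y=v-X$ lies between $v$ and $Q$. Concavity therefore gives
$$F(Q)\le F(y)+F'(v)(Q-y)=F(y)-(m-1)XF'(v).$$
Multiply by $\ell(X)^q$, apply the $m=1$ version of Lemma 1 to the pair $(v,y)$, and average. Since $-X\ell(X)^q\ge-X\ell(X)$ for either sign of $X$, equations (17) and (18) yield
$$\mathbb E_w[\ell(X)^qF(Q)]\le R^qF(v)+c(m-1)F'(v).$$
By (19), $\mathbb E_wF(Q)\le F(v)-(m-1)F'(v)$. Combining these bounds with (18),
$$\mathbb E_w[\rho^qF(Q)]\le F(v)+(R^{1-q}-1)\,c(m-1)F'(v)\le F(v).$$
This proves (6) for every solution of (5). $\square$

### B.5 Proof of the trajectory bound

In normalized units, $r(s,a)/(1-\gamma)\in[0,\eta]$, and
$$Q_C(s,a)=(1-\gamma)\frac{r(s,a)}{1-\gamma}+\gamma\,\mathbb E[V_C(S')\mid s,a].$$
Concavity and $F\ge1$ imply
$$F(Q_C(s,a))\ge1-\gamma+\gamma\,\mathbb E[F(V_C(S'))\mid s,a].$$
Insert this into (6) and iterate $H$ times:
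$$\mathbb E_\nu F(V_C(S_0))\ge(1-\gamma)\sum_{t=0}^{H-1}\gamma^t\,\mathbb E_wW_t^q+\gamma^H\,\mathbb E_w\bigl[W_{H-1}^qF(V_C(S_H))\bigr].$$
Drop the last term and let $H\to\infty$ to obtain the bound on $\mathbb E_wW_T^q$. Finally, change of measure gives
$$\frac{d^{\pi_C}}{d^w}(S_T,A_T)=\mathbb E_w[W_T\mid S_T,A_T].$$
Jensen's inequality yields $\mathcal C_q\le\mathbb E_wW_T^q$. This proves Theorem 2(a). $\square$

### B.6 Proof of sharpness and uniqueness

**Trees.** Consider finite rooted trees with three kinds of nodes:

- A leaf has a value in $[0,\eta]$.
- A chance node selects a child at random, and its value is the mean of its children's values.
- A decision node has two children with positive behavior probabilities. Its value and action ratios are given by (2) and (3).

Let $W$ be the product of the ratios along the path to a leaf. Define $G(v)$ as the supremum of $\mathbb E_wW^q$ over trees with root value $v$. A single leaf shows that $G\ge1$. Joining two trees by a chance node shows that $G$ is concave. Thus $G$ is either finite on $[0,\eta]$ or infinite throughout $(0,\eta)$.

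Each tree defines a discounted MDP started at its root. Internal nodes have reward zero, a leaf of value $y$ is absorbing with reward $(1-\gamma)y$, and chance nodes and leaves have one action. Rewards lie in $[0,(1-\gamma)\eta]$, as required.

Keep the tree fixed and let $\gamma\uparrow1$. Backward induction and continuity of (2) and (3) show that $V_C$ and $\pi_C$ converge to the tree's values and policy. Both occupancies converge to the corresponding leaf distributions. Hence $\liminf\mathcal C_q\ge\mathbb E_wW^q$. In view of part (a), it suffices to show that $G=\infty$ on $(0,\eta)$ when $q\ge q^\star$, and that $G=F$ when $q<q^\star$.

**A necessary differential inequality.** Suppose $G$ is finite, and fix $v\in(0,\eta)$. Take a decision node whose first action has behavior probability $\epsilon$ and leads to a leaf of value zero. Its second action leads to a tree of value $y$. Uniformly in $y\in[0,\eta]$,
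$$m^p=(1-\epsilon)(1+\epsilon y)^p+\epsilon\bigl(1-(1-\epsilon)y\bigr)_+^p=1+\epsilon p\,(y-I(y))+o(\epsilon).$$
The node therefore has value $y-\epsilon I(y)+o(\epsilon)$. By continuity, we can choose $y_\epsilon=v+\epsilon I(v)+o(\epsilon)$ so that this value is exactly $v$.

The first action has ratio $\rho_0=\ell(v)+o(1)$. The second has ratio $\rho_1=(1-\epsilon\rho_0)/(1-\epsilon)$, so $(1-\epsilon)\rho_1^q=1-\epsilon B(v)+o(\epsilon)$. Optimizing over the subtree gives
$$G(v)\ge\epsilon\,\ell(v)^q+(1-\epsilon B(v))\,G(y_\epsilon)+o(\epsilon).$$
Letting $\epsilon\downarrow0$, we obtain a bound on the right derivative:
$$I(v)G'_+(v)\le B(v)G(v)-\ell(v)^q. \tag{20}$$

**The critical order.** If $G$ is finite, concavity and (20) give
$$1\le G(\eta)\le G(v)+(\eta-v)G'_+(v)\le G(v)\Bigl[1+(\eta-v)\frac{B(v)}{I(v)}\Bigr]$$
for every $v\in(0,\eta)$. By (4), this forces $q<q^\star$. Hence $G=\infty$ on $(0,\eta)$ for all $q\ge q^\star$.

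**The constant.** Let $q<q^\star$, and let $F$ be any solution of (5). Induction on the tree, using (6), concavity and $F\ge1$, gives $G\le F$.

Suppose $\kappa=\sup F/G>1$. The ratio is continuous on $(0,\eta)$ and at most $F$, which tends to one at both endpoints. The supremum is therefore attained at an interior point $v$. There the concave function $\kappa G$ touches the differentiable function $F$ from above. It follows that $G$ is differentiable at $v$, that $\kappa G'(v)=F'(v)$, and that $\kappa G$ lies below the tangent to $F$ at $v$. Consequently $\kappa G=F$ on every interval containing $v$ on which $F$ is affine.

If $v\ge1$, then $F$ is affine on $[v,\eta]$, giving $\kappa G(\eta)=1$, which is impossible. Thus $v<1$. If $v$ belongs to the set $O$ of Lemma 1, replace it by the left endpoint of its component, which is positive by Step 3. We now have a point of contact in $(0,1)$ outside $O$. At this point, (20) gives
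$$BF-\ell^q=IF'=\kappa IG'\le BF-\kappa\ell^q .$$
Since $\ell(v)>0$, this contradicts $\kappa>1$. Hence $F=G$. This proves Theorem 2(b) and the uniqueness in Theorem 1. $\square$

### B.7 Proofs of the occupancy envelopes and closed forms

**Corollary 1.** The upper bound follows from (7) and Hölder's inequality. For the converse we may assume $\zeta<1$. If the proposed bound held, applying it to $E_t=\{d^{\pi_C}/d^w>t\}$ would give
$$t\,d^w(E_t)\le c_0\,d^w(E_t)^\zeta,\qquad\text{so}\qquad d^w(E_t)\le(c_0/t)^{1/(1-\zeta)} .$$
Since $1/(1-\zeta)>q^\star$, integration would bound $\mathcal C_{q^\star}$ uniformly, contradicting Theorem 2(b).

The same argument applies to the leaf distributions of the trees in B.6. After embedding a tree with $\gamma$ close to one, we may therefore take the violating set $E$ to consist of absorbing leaves. $\square$

**Proposition 1.** Take $q=-\tau$, and replace the profile by
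$$F(v)=1+v(2\eta-v)/\eta^2 .$$
This function is concave and nondecreasing, with values in $[1,2]$. Identity (10) holds for negative $q$ as well. For $u\le\eta$, both $\psi(u)$ and $\chi(u)$ are negative, and
$$\psi(u)\chi(u)\le\tau(\tau+1)\frac{(p-1)^2}{(1-\eta)^2}\le\eta^{-2}.$$
Since $F''=-2/\eta^2$, we have $\Gamma_m\le0$ for every $m\ge1$. Integrating (10) proves (12).

The function $x^q$ is convex on $(0,\infty)$, and $\ell(X)>0$ because $\eta<1$. The first case of B.4 therefore gives (6), and B.5 gives $\mathbb E_wW_T^{-\tau}\le2$. Finally, Hölder's inequality yields
$$d^w(E)\le d^{\pi_C}(E)^{\tau/(1+\tau)}\bigl(\mathbb E_wW_T^{-\tau}\bigr)^{1/(1+\tau)},$$
which is the stated bound. $\square$

**Corollary 2.** For $p=2$ and $0<u<\eta\le1$,
$$I(u)+(\eta-u)B(u)=\eta-q\eta u+(q-\tfrac12)u^2 .$$
The minimum is at $u=q\eta/(2q-1)\in(0,\eta)$. It is positive exactly when $\eta q^2<4q-2$. For $q>1$, this gives the formula for $q^\star$.

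For $q=2$, let
$$F(v)=1-\frac{2v}3+\frac{2v(2-v)^3}{3(2-\eta)^3}.$$
Substitution shows that $F(0)=F(\eta)=1$ and
$$(v-v^2/2)F'=(1-2v)F-(1-v)^2.$$
Moreover, $F''=-8(2-v)(1-v)/(2-\eta)^3\le0$. Thus $F$ solves (5), and Theorem 2 gives the sharp bound in (8).

For the numerical constant, note that $F(v)-1\le g(v):=\frac{2v}3[(2-v)^3-1]$. The function $g$ is concave on $[0,1]$, with $g(0.4)=0.8256$, $g'(0.4)=0.016$ and $g'(0.5)<0$. Hence $\max g\le0.8272$. $\square$

### B.8 Proof of the deployment theorem

**Part (a).** We have $Z\ge-1$. Also $\lambda\le1/2$, because $n\ge2\iota$, $M\ge1$ and $q\le2$. For each $\pi\in\Pi$,
$$\mathbb E\prod_{j=1}^n(1+\lambda Z_j(\pi))\le e^{n\lambda\Delta(\pi)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\mathrm{LCB}(\pi)\le\Delta(\pi)$ for all $\pi\in\Pi$. On this event,
$$\Delta(\pi_{\rm dep})\ge\max\Bigl\{0,\ \max_{\pi\in\Pi}\mathrm{LCB}(\pi)\Bigr\}. \tag{21}$$

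For $\pi_C$, Theorem 2 gives $\mathbb E|Z|^q\le\mathbb E_wW_T^q+1\le2M$. For $x\ge-1/2$ and $1<q\le2$,
$$\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2|x|^q .$$
Consequently,
$$\mathbb E\prod_{j=1}^n(1+\lambda Z_j(\pi_C))^{-1}\le e^{-n\lambda\Delta(\pi_C)+4Mn\lambda^q}=e^{-n\lambda\Delta(\pi_C)+2\iota}.$$
A second application of Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\mathrm{LCB}(\pi_C)\ge\Delta(\pi_C)-\frac{4\iota}{n\lambda}.$$
Substituting $\lambda$ and using (21) proves (9).

**Part (b).** We may assume $\zeta<1$. Let $c_1=\max\{4,1+8c_0\}$. By B.7, there are an MDP and a set $E$ of absorbing leaves such that $x=d^w(E)>0$ and $d^\pi(E)>c_1x^\zeta$. In particular, $x<1/4$. Take $n=\lfloor1/(4x)\rfloor$, so that $n\ge1/(8x)$.

A stopped behavior trajectory visits $E$ exactly when it ends there. Thus, with probability at least $3/4$, none of the $n$ trajectories visits $E$.

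Define two further reward functions by setting the reward on $E$ to $r_{\min}$ or to $r_{\max}$ and leaving it unchanged elsewhere. Their values of $\Delta(\pi)$ differ by
$$d^\pi(E)-x\ge(c_1-1)x^\zeta\ge c_0n^{-\zeta}.$$
On the event that $E$ is not visited, the data have the same law under all three reward functions. The interval misses each of the two alternative values with probability at most $1/8$ on that event. Under the original reward, it therefore contains both with probability at least $3/4-1/8-1/8=1/2$. $\square$
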